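# Localizing strongly localizable planar sensor networks is as hard as exact semidefinite feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract** So and Ye proved that the semidefinite programming (SDP) relaxation of sensor network localization is exact precisely on uniquely localizable networks. This is widely quoted as a polynomial-time algorithm for locating their sensors. We determine the complexity of that task in the Turing model. For uniquely localizable networks with rational anchors and rational squared distances, approximating the sensor positions is polynomial-time equivalent to deciding the exact feasibility of an arbitrary rational SDP, which is not known to be in P. Hardness holds in the plane, for additive error 1/2, with three anchors and squared distances from a fixed finite set. The hard networks are strongly localizable and infinitesimally rigid, though not generic. The proof rests on a universality theorem for such networks. This theorem also shows that the coordinate fields of uniquely localizable rational networks are exactly the number fields with one real embedding, and that strongly localizable networks can be doubly exponentially sensitive to errors in the distances.

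**Keywords** Sensor network localization · Semidefinite programming · Universal rigidity · Linkages · Computational complexity

**Mathematics Subject Classification** 52C25 · 68Q17 · 90C22 · 14P10

## 1 Introduction

In the *Sensor Network Localization* problem, the positions of some anchors and the lengths of the edges of a graph are known, and the remaining vertices, the sensors, have to be located. The problem is NP-hard in the plane [3]. Biswas and Ye [6] proposed an SDP relaxation. So and Ye [17] proved that it is exact if and only if the network is *uniquely localizable*, meaning that its realization stays unique when the sensors may use extra dimensions. They concluded that such networks can be localized in polynomial time. They also singled out the *strongly localizable* networks, for which one dual matrix certifies exactness.

The step from exactness to running time needs care. Polynomial-time SDP methods return a matrix that almost satisfies the constraints, whereas localization asks for points close to the true positions. Connelly and Gortler [9, Sect. 1.4] pointed out that these two kinds of accuracy can be far apart. The positions could be found with an oracle for *exact semidefinite feasibility* (SDF). However, SDF is not known to be in P, or even in NP; see [16], and [15] for a recent upper bound in the counting hierarchy.

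The SDP of a strongly localizable planar network looks much easier than a general one. Its constraints are distances, its solution is unique and has rank two, and strict complementarity holds. The question is whether this structure really makes the positions easier to compute.

### 1.1 Our contribution

We show that it does not. From any instance of SDF we construct, in polynomial time, a strongly localizable and infinitesimally rigid planar network with three anchors and squared distances from a fixed finite set. One of its sensors lies within 1/10 of $(0,-1)$ if the instance is feasible, and within 1/10 of $(0,1)$ otherwise. Consequently, uniquely localizable networks with rational data can be localized in polynomial time **if and only if** SDF is in P. The exactness theorem of [17] is unaffected. Its polynomial-time conclusion, read as a statement about positions, is equivalent to the general open problem.

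There are two obstacles. First, the network must have exactly one realization whatever the answer is. Inequalities therefore cannot be encoded by squared slack variables, and even $\sqrt2$ can never be a coordinate. We replace the SDP by polynomial equations on a torus that have a single solution, together with a proof of uniqueness of bounded degree. Second, the geometric gadgets must remain valid in every higher dimension. We construct an exact planar mechanism that enforces multiplication, to second order and in all dimensions, as a parameter tends to zero. An auxiliary network manufactures a sufficiently small value of that parameter.

We know of no earlier hardness result under the promise of unique localizability. The closest work is that of Bhardwaj, Chen and Narayanan [5], who show that recognition problems for the optimal face of an exact Max-Cut relaxation are equivalent to SDF. In our problem uniqueness is promised, and the difficulty lies in finding the solution. The universality theorems of Kempe [13], Kapovich and Millson [12] and Abel et al. [1] concern realizations in the plane only. We borrow from that tradition the contraparallelogram and the translation of a bar by parallel bars.

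Several other ingredients are known. Our rigidity criterion is a variant of the universal second-order rigidity of [10], and its stability is in the spirit of [8]. Our functionals are infinitesimal versions of those of Lasserre [14]. Doubly exponential constants obtained by quantifier elimination appear in [7]. The complexity gap between almost solving a system and approximating its solution was brought out, for fixed points, by Etessami and Yannakakis [11].

### 1.2 Outline of the paper

Section 2 fixes the definitions. Section 3 introduces firm networks and shows how they enforce linear equations. Section 4 develops the corresponding notion for polynomial systems, and Sect. 5 realizes such systems by networks. In Sect. 6 we turn SDF into a fixed point problem on a cube. In Sect. 7 we move that problem to a torus and prove the main theorem. Section 8 gives two unconditional consequences, and Sect. 9 lists open questions.

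## 2 Preliminaries

A network in $\mathbb R^d$ consists of anchors, $n$ sensors, and edges $e$ with lengths $d_e$. Let $X$ be the $d\times n$ matrix of sensor positions. For each edge there is a vector $g_e\in\mathbb R^{d+n}$ such that $[I\ X]g_e$ is the difference of its endpoints. The problem is to solve

$$\|[I\ X]g_e\|^2=d_e^2\quad\text{for all }e. \tag{1}$$

The network is *rational* if the anchors and the $d_e^2$ are rational. The relaxation of (1) is

$$Z=\begin{pmatrix}I&X\\X^{\mathrm T}&Y\end{pmatrix}\succeq0,\qquad g_e^{\mathrm T}Zg_e=d_e^2\quad\text{for all }e. \tag{2}$$

Following [17], the network is *uniquely localizable* if (1) has exactly one solution and no further solution appears in any $\mathbb R^h\supset\mathbb R^d$. In that case (2) has exactly one solution, and it satisfies $Y=X^{\mathrm T}X$ [17, Theorem 2].

A dual slack matrix is a positive semidefinite matrix $\mathrm{diag}(V,0)+\sum_e\omega_eg_eg_e^{\mathrm T}$. The network is *strongly localizable* if some dual slack matrix of rank $n$ is optimal, that is, orthogonal to a feasible $Z$. This implies unique localizability.

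Write $A\bullet B=\operatorname{Tr}(A^{\mathrm T}B)$. An instance of SDF asks whether there is a real matrix $Y$ with

$$Y\succeq0,\qquad A_j\bullet Y=b_j\quad(j=1,\dots,m), \tag{3}$$

for given rational symmetric $A_j$ and rational $b_j$. We may assume that all data are integers of absolute value at most 2. Indeed, a free scalar is the difference of two new diagonal entries, and large coefficients can be built by repeated doubling.

We call $2^{-2^k}$ *tiny* if $k$ is polynomially bounded in the input size and computable in polynomial time. Such a number is handled through its $k$ repeated squarings and is never written out.

**Lemma 1** *Let $\Psi(s)$ be a prenex formula over the reals with a bounded number of quantifier blocks. Suppose that the numbers of its variables and of its integer polynomials, their degrees and their bit sizes are at most $S\ge2$. If $\Psi(s)$ holds for all sufficiently small $s>0$, then it holds for $0<s\le2^{-2^k}$, where $k=S^{O(1)}$.*

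*Proof* By quantifier elimination [4, Theorem 14.16], $\Psi$ is equivalent to a Boolean combination of sign conditions on integer polynomials in $s$ whose degrees and bit sizes are at most $2^{S^{O(1)}}$. By Cauchy's bound, none of the nonzero ones has a root in the stated interval. □

Lemma 1 justifies each choice of a tiny number below. Earlier tiny numbers enter the formula through their squaring equations.

From now on the plane is $\mathbb C$, with $\langle y,z\rangle=\operatorname{Re}(y\bar z)$ and unit circle $\mathbb T$. Every network we construct has the anchors $0,1,i$.

## 3 Firm networks

A *vector system* has unknowns $Y_1,\dots,Y_n\in\mathbb C$. A *form* is a real linear combination of unknowns plus a constant. A linear equation sets a form equal to zero. A quadratic equation sets a real linear combination of inner products of forms equal to a constant. Thus a network is a vector system. Each system comes with a distinguished *true* solution, and a star denotes true values.

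**Definition 1** *Assign to each unknown a number $\delta Y_j\in\mathbb C$ and a vector $hY_j$ in a Euclidean space. Extend linearly to forms, sending constants to zero, and put*

$$\partial\langle Y,Z\rangle=\langle Y^*,\delta Z\rangle+\langle Z^*,\delta Y\rangle+\langle hY,hZ\rangle .$$

*The assignment is a* flex *if $\delta Y=0$ and $hY=0$ for each linear equation $Y=0$, and $\partial$ annihilates the left side of each quadratic equation. The system is* firm *if its only flex is zero.*

For an edge with true vector $e^*$, the condition reads $2\langle e^*,\delta_e\rangle+|h_e|^2=0$. In particular, every flex vanishes on a sensor that is joined to all three anchors.

**Proposition 1** *A firm network is infinitesimally rigid, with its anchors pinned, and strongly localizable.*

*Proof* Taking $h=0$ gives the first claim. For the second we use the separation argument of [10]. The set of vectors $(|h_e|^2)_e$ with $\sum_j|hY_j|^2=1$ is a linear image of the Gram matrices of trace one, so it is compact and convex. By firmness it misses the subspace of vectors $(\langle e^*,\delta_e\rangle)_e$. Hence there are numbers $\omega_e$ with

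$$\sum_e\omega_e\langle e^*,\delta_e\rangle=0\ \text{ for all }\delta,\qquad\sum_e\omega_e|h_e|^2>0\ \text{ for all }h\ne0 .$$

The second condition says that the sensor block $W$ of $\sum\omega_eg_eg_e^{\mathrm T}$ is positive definite. The first says that its off-diagonal block is $-X^*W$. A suitable $V$ then gives the slack matrix $[-X^{*\mathrm T}\ I]^{\mathrm T}\,W\,[-X^{*\mathrm T}\ I]$. It has rank $n$ and is orthogonal to the true solution of (2). □

**Lemma 2** *If the coefficients and the true solution of a vector system depend continuously on parameters, then firmness is an open condition on the parameters.*

*Proof* We may take $hY_j\in\mathbb R^n$. The scaling $(\delta,h)\mapsto(s\delta,\sqrt s\,h)$ normalizes any nonzero flex to $\sum_j(|\delta Y_j|+|hY_j|^2)=1$. A limit of normalized flexes is a normalized flex. □

A *body* is obtained from a firm network that has sensors at $-1$ and $-i$, by joining its three anchors pairwise and then treating them as ordinary nodes. We call these three its *reference nodes*. A real number $\gamma$ is a *mark* if the body has designated nodes at $\gamma$ and $-\gamma$.

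**Lemma 3** *On every congruent copy of a body in a network, each flex is an affine function of position. If two copies differ by a translation through a unit vector, and all corresponding nodes are joined, then each flex takes the same value $(\delta_e,h_e)$ on all the joining edges.*

*Proof* Let $(\delta_0,h_0)$ be the affine function that agrees with the flex on the reference nodes, and let $M,H$ be its linear parts. The quadratic form $2\langle e,Me\rangle+|He|^2$ vanishes on the three sides of a triangle, so it vanishes identically. Put

$$h'=h-h_0,\qquad\delta'=\delta-\delta_0+H^{\mathrm T}h' .$$

On each edge of the copy,

$$2\langle e^*,\delta'_e\rangle+|h'_e|^2=2\langle e^*,\delta_e\rangle+|He^*+h'_e|^2=0 .$$

Since $(\delta',h')$ vanishes on the reference nodes, firmness makes it zero. This proves the first claim.

Now let $v$ be the translation vector, and let $M',H'$ belong to the second copy. The value $(\delta_e,h_e)$ on the joining edge at position $p$ is affine in $p$, with linear parts $M'-M$ and $H'-H$. Second differences of $2\langle v,\delta_e\rangle+|h_e|^2=0$ along the nodes $-1,0,1$ and $-i,0,i$ give $H'=H$. It follows that $M'-M$ is skew-symmetric and has image orthogonal to $v$. In the plane this forces $M'=M$. □

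**Proposition 2** *Let a firm vector system consist of equations $Y=0$ and $|Y|=r$ with $r>0$, including $|Y_j|=1$ for every unknown. Let a list of further forms be given. Suppose that all coefficients, radii and coordinates of constants are written as sums of marks of a body $\mathcal B$. Then one can construct in polynomial time a firm network with a node at the true value of each unknown and each listed form. Its edge lengths are among $1,\sqrt2,2$ and those of $\mathcal B$.*

*Proof* Replace each equation $|Y|=r$, other than $|Y_j|=1$, by $Y+rU=0$ and $|U|=1$ with a new unknown $U$. Then add a second copy of the system in which all constants, and hence all true values, are multiplied by $i$. The result is still firm.

Call the unknowns and the constants $1,i$ *units*. Pair each unknown with its twin in the other copy, and pair $1$ with $i$. The true values of a unit $U$ and its partner $U'$ are orthonormal.

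Create a sensor for each unknown and join it to the anchor $0$. Say that a node *carries* a form $P$ if its true position is $P^*$ and every flex of the final network takes the value $(\delta P,hP)$ there. Say that $P$ is *reached* if there are nodes carrying $P$ and $P+V$ for every unit $V$. The form $0$ is reached.

Suppose that $P$ is reached, $U$ is a unit and $\gamma$ is a mark. Attach a copy of $\mathcal B$ whose reference nodes are the nodes carrying $P$, $P+U$ and $P+U'$. For every unit $V$, add the translate of this copy by $V^*$. Its node $0$ is the existing node carrying $P+V$, and its other nodes are new. Join each node of the translate to the corresponding node of the first copy. By Lemma 3, the node $s+it$ carries $P+sU+tU'$ in the first copy and $P+V+sU+tU'$ in the translate. Thus $P+\gamma U$ is reached.

In this way, reach every listed form. For each linear equation $Y=0$, also reach $Y-1$ and join the node carrying it, whose true position is $-1$, to the three anchors. We call these three edges *closing edges*. Discard repeated edges and edges between anchors.

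The closing edges force $\delta Y=0$ and $hY=0$. So a flex of the network restricts to a flex of the vector system, which is zero. Since every node carries a form, the whole flex is zero. The construction uses the edge lengths of $\mathcal B$ but no true positions. □

## 4 Polynomial systems on the torus

Let $\mathcal P_k$ be the space of complex Laurent polynomials in $u\in\mathbb T^n$ of degree at most $k$, where $\prod u_j^{e_j}$ has degree $\sum|e_j|$. Conjugation is that of functions on $\mathbb T^n$, so $\bar u_j=u_j^{-1}$. A *Hermitian square* is a polynomial $|g|^2$. Let $|f|_1$ be the sum of the moduli of the coefficients of $f$. Given a true point $u^*$, write $f^*=f(u^*)$ and $f^\circ=f-f^*$.

**Definition 2** *A* variation *of order $D$ at $u^*$ is a linear map $\lambda:\mathcal P_{2D}\to\mathbb C$ that commutes with conjugation and satisfies $\lambda(1)=0$ and $\lambda(|f^\circ|^2)\ge0$ for all $f\in\mathcal P_D$. A finite set $\mathcal E\subset\mathcal P_{2D}$ vanishing at $u^*$ is a* firm system of order $D$ *if no nonzero variation annihilates it.*

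A firm system has no other zero $u'\in\mathbb T^n$, since $f\mapsto f(u')-f(u^*)$ would be a variation annihilating it.

For a variation $\lambda$, put

$$\|f\|=\lambda(|f^\circ|^2)^{1/2},\qquad N(f)=|\lambda(f)|+\|f\|^2 .$$

Call $f$ *null* if $N(f)=0$. The function $\|\cdot\|$ is a seminorm. The Cauchy–Schwarz inequality, and the identity $|m|^2=1$ for monomials $m$, give

$$\lambda(fg)=f^*\lambda(g)+g^*\lambda(f)+\lambda(f^\circ g^\circ),\qquad|\lambda(f^\circ g^\circ)|\le\|f\|\,\|g\|, \tag{4}$$

$$(fg)^\circ=fg^\circ+g^*f^\circ,\qquad\|fg^\circ\|\le|f|_1\|g\|, \tag{5}$$

whenever the degrees permit. In particular, $\lambda=0$ if all the variables are null.

In our estimates all degrees are bounded by an absolute constant, and $D$ is taken large enough for them. Degrees do not accumulate, because each induction passes on only a bound for $N$. The letter $C$ denotes absolute constants. By (4) and (5), if $P$ is a polynomial and all $|f_j|_1\le1$, then

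$$N(P(f_1,\dots,f_r))\le C(1+|P|_1)^2\max_jN(f_j). \tag{6}$$

To *impose* an equation $p=0$ that holds at $u^*$ means to put into $\mathcal E$ all monomial multiples of $p$ that lie in $\mathcal P_{2D}$. Below, $\lambda$ always annihilates $\mathcal E$, so imposed equations may be used inside $\lambda$.

**Lemma 4** *Suppose that $P(w,f_1,\dots,f_r)=0$ is imposed, where $w$ is a variable and $|f_j|_1\le1$. Suppose that $P(w,f^*)=(w-w^*)Q(w)$ with $|Q|\ge\gamma>0$ on $\mathbb T$. Then*

$$N(w)\le(2+|P|_1+1/\gamma)^C\max_jN(f_j).$$

*In particular, $w$ is null if all the $f_j$ are null, or if $r=0$.*

*Proof* Write $P(w,f)=w^\circ Q+\sum_jf_j^\circ R_j(w,f)$ with $\sum_j|R_j|_1\le C|P|_1$. By the Fejér–Riesz theorem, $|Q|^2-\gamma^2$ is a Hermitian square. Therefore

$$\gamma\|w\|\le\|w^\circ Q\|=\Big\|\sum_jf_j^\circ R_j\Big\|\le C|P|_1\max_j\|f_j\| .$$

Next, (4) and $\lambda(P)=0$ give

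$$\gamma|\lambda(w)|\le\|w\|\,\|Q\|+\sum_j\big(|R_j^*|\,|\lambda(f_j)|+\|f_j\|\,\|R_j\|\big).$$

The seminorms of $Q$ and the $R_j$ are bounded by (5) and the first estimate. □

We represent $z\in\mathbb R\cup\{\infty\}$ by its *code*

$$[z]=\frac{1+iz}{z+i}=\frac{2z+i(z^2-1)}{z^2+1}\in\mathbb T,\qquad\text{so that}\quad z=\frac{1-i[z]}{[z]-i}. \tag{7}$$

To *adjoin a circuit* means to introduce one variable for the code of each gate value, and to impose the following equations.

- A rational gate with value $P/Q$, where $(P^*,Q^*)\ne(0,0)$, has the equation $w(P+iQ)=Q+iP$.
- A gate that takes the real cube root $y$ of a nonzero number $z$ has the equation $y^3=z$.

In both cases finite gate values are expressed through their codes by (7), and denominators are cleared. At the true inputs, each equation has exactly one root $w\in\mathbb T$, and that root is simple. So Lemma 4 applies to every gate, and a circuit with null inputs has only null variables.

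In particular, the code $v$ of a constant computed by a circuit is null, so $\lambda(v^\circ g)=0$ for all $g\in\mathcal P_D$. Hence an imposed equation may involve a bounded number of such constants, to bounded degree. We substitute (7) for them and clear denominators, and $\lambda$ then also annihilates the bounded-degree multiples of the original equation. In this way tiny numbers never have to appear as coefficients.

## 5 Realization by networks

We now convert a firm system $\mathcal E$ of order $D$ into a vector system $\mathcal V(\mathcal E,\zeta,\varepsilon)$, with parameters $\zeta\in\mathbb T$ and $0<\varepsilon<1$.

For each nonconstant monomial $m\in\mathcal P_{2D}$, take unknowns $\Phi(m)$ and $\Phi(im)$, constrained to have modulus one. Put $\Phi(1)=1$ and $\Phi(i)=i$, and extend $\Phi$ real-linearly. The true value of $\Phi(f)$ is $f^*$. Include the linear equations

$$\Phi(cp)=\Phi(c\bar p)=0\qquad(p\in\mathcal E,\ c\in\{1,i\}). \tag{8}$$

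For $w\in\mathbb T$, the numbers $\alpha=(w-\varepsilon)/(1-\varepsilon w)$ and $\beta=(\bar w+\varepsilon)/(1+\varepsilon\bar w)$ lie in $\mathbb T$. They satisfy the contraparallelogram identities

$$1+\varepsilon(w-\beta)=w\beta,\qquad1+\varepsilon(\alpha-\bar w)=\bar w\alpha,\qquad1+\varepsilon^2+2\varepsilon(\alpha-\beta)=(1+\varepsilon^2)\alpha\beta,$$

$$w-\alpha-\varepsilon=-\varepsilon w\alpha,\qquad\bar w-\beta+\varepsilon=\varepsilon\bar w\beta .$$

Write $(w_0,\dots,w_4)=(1,w,\bar w,\alpha,\beta)$.

Let $c\in\{1,i\}$, and let each of $w,v$ be $\zeta$ or $i\zeta$ times a monomial, with $\deg w+\deg v\le2D$. For every such triple, form an array $(Y_{jk})_{0\le j,k\le4}$ with true values $cw_j^*v_k^*$. For $j,k\le2$ the entry is the form $\Phi(cw_jv_k)$. The other entries are new unknowns. Require all entries to have modulus one. For every row and every column $(Y_0,\dots,Y_4)$, require

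$$\begin{gathered}|Y_0+\varepsilon(Y_1-Y_4)|=|Y_0+\varepsilon(Y_3-Y_2)|=1,\qquad|(1+\varepsilon^2)Y_0+2\varepsilon(Y_3-Y_4)|=1+\varepsilon^2,\\|Y_1-Y_3-\varepsilon Y_0|=|Y_2-Y_4+\varepsilon Y_0|=\varepsilon .\end{gathered} \tag{9}$$

Finally, with $P=Y_{10}-Y_{40}$, $Q=Y_{01}-Y_{04}$ and $R=Y_{11}-Y_{14}-Y_{41}+Y_{44}$, require

$$|c+\varepsilon P+\varepsilon Q+\varepsilon^2R|=1. \tag{10}$$

The true values satisfy (9) by the five identities. They satisfy (10) by the product of the first identity for $w$ and the first identity for $v$.

**Proposition 3** *Suppose that $\zeta m^*\notin\{\pm1,\pm i\}$ for all monomials $m\in\mathcal P_{2D}$. Then $\mathcal V(\mathcal E,\zeta,\varepsilon)$ is firm for all sufficiently small $\varepsilon>0$.*

*Proof* We first renormalize the equations. Square (9) and (10). From each of the first three equations of (9), subtract the appropriate multiple of $|Y_0|^2=1$ and divide by $\varepsilon$. From (10), subtract $|c+\varepsilon P|^2=1$ and $|c+\varepsilon Q|^2=1$, add $|c|^2=1$, and divide by $\varepsilon^2$. For $\varepsilon>0$ this does not change the flexes. The new system extends continuously to $\varepsilon=0$, so by Lemma 2 it suffices to prove firmness there.

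At $\varepsilon=0$, a row or column has true values $\xi(1,w^*,\bar w^*,w^*,\bar w^*)$, where $\xi\in\mathbb T$ and $w^*$ is not real. Its equations are

$$\langle Y_0,Y_1-Y_4\rangle=\langle Y_0,Y_3-Y_2\rangle=\langle Y_0,Y_3-Y_4\rangle=0,\qquad|A|^2=|B|^2=0,$$

where $A=Y_3-Y_1$ and $B=Y_4-Y_2$.

Consider a flex. The last two equations give $hA=hB=0$. The modulus constraints then give $\langle\xi w^*,\delta A\rangle=\langle\xi\bar w^*,\delta B\rangle=0$. With $\Delta=\partial\langle Y_0,Y_1-Y_2\rangle$, the first three equations give

$$\Delta-\langle\xi,\delta B\rangle=\Delta+\langle\xi,\delta A\rangle=\Delta+\langle\xi,\delta A\rangle-\langle\xi,\delta B\rangle=0 .$$

Hence $\Delta=\langle\xi,\delta A\rangle=\langle\xi,\delta B\rangle=0$. Since $w^*$ is not real, $\delta A=\delta B=0$. So in both directions of every array, the flex takes the same value at index 3 as at index 1, and at index 4 as at index 2.

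The polynomials $\operatorname{Im}(\zeta m)$ and $\operatorname{Im}(i\zeta m)$ with $\deg m\le k$ span the real-valued members of $\mathcal P_k$. Thus $\Delta=0$, applied to the columns $(Y_{j0})_j$, yields

$$\langle c,\delta\Phi(icf)\rangle=0\qquad(f\in\mathcal P_{2D}\text{ real-valued}). \tag{11}$$

The limit of (10) is $\langle P,Q\rangle+\langle c,R\rangle=0$. By bilinearity it yields

$$\partial\langle\Phi(icf),\Phi(icg)\rangle=\langle c,\delta\Phi(cfg)\rangle\qquad(f,g\in\mathcal P_D\text{ real-valued}). \tag{12}$$

Define $\lambda_c(f)=\langle c,\delta\Phi(cf)\rangle$ for real-valued $f$, and extend it complex-linearly. If $f$ is real-valued and $f^*=0$, then (12) gives $\lambda_c(f^2)=|h\Phi(icf)|^2\ge0$. So $\lambda_c$ is a variation. It annihilates $\mathcal E$ by (8), and hence it is zero.

Together with (11), this shows that $\delta\Phi(f)$ is orthogonal to $c$ for all $f\in\mathcal P_{2D}$. As this holds for $c=1$ and for $c=i$, we get $\delta\Phi=0$. The modulus constraints then give $h\Phi=0$, and the flex is zero. □

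**Theorem 1** *Fix a sufficiently large $D$. There is a finite set $\Sigma$ of positive rationals, and a polynomial-time algorithm with the following property. Given a firm system of order $D$ whose coefficients are Gaussian integers written in unary, it constructs a firm planar network with squared distances in $\Sigma$ and a sensor at each $u_j^*$. All coordinates of the network lie in $\mathbb Q(\operatorname{Re}u^*,\operatorname{Im}u^*)$.*

*Proof* Choose a tiny $s$ such that $\zeta=[s]$ satisfies the hypothesis of Proposition 3. Then choose a tiny $s'$ such that $\mathcal V(\mathcal E,\zeta,\varepsilon)$ is firm for $\varepsilon=\operatorname{Re}[s']$. Lemma 1 applies, because $u^*$ is definable as the only zero of $\mathcal E$ and firmness is a universal statement of polynomial size.

The coefficients in (8) are integers, hence sums of the marks $\pm1$. All other data of this vector system are values $g([s],[s'])$, where $g$ ranges over a fixed finite set $\Gamma$ of real-valued Laurent polynomials over $\mathbb Q(i)$ of degree at most 4. By Proposition 2, it remains to build a body that has these values as marks.

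Consider the three-variable system consisting of $u_1-[s_1]$, $u_2-[s_2]$ and the imposed gate equation for $u_3=[s_1s_2]$ in terms of $u_1,u_2$. Since $|u_j^\circ|^2=-2\operatorname{Re}(\bar u_j^*u_j^\circ)$, the first two polynomials make $u_1$ and $u_2$ null. So the system is firm by Lemma 4. Call its vector system, with phase $(3+4i)/5$ and parameter $\varepsilon_0$, a *block*.

At $s_1=s_2=0$ the true point is $(-i,-i,-i)$. The proof of Proposition 3 shows that the renormalized block is firm at $s_1=s_2=\varepsilon_0=0$. By Lemma 2, we can fix a rational $\varepsilon_0>0$ and a number $s_0=2^{-2^{k_0}}$, both depending only on $D$, such that the block is firm for all $0\le s_1,s_2\le s_0$. We may assume that $s$ and $s'$ were chosen below $s_0$.

The inputs enter a block only through the equations $\Phi(cu_j^{\pm1})=c[s_j]^{\pm1}$. Start with a block whose inputs are both $s_0$. In each later block, replace the right sides of these equations by the corresponding output unknowns of earlier blocks. Repeated squaring produces $s$ and $s'$, and a last block takes these two numbers as inputs. By induction the combined system is firm. It has polynomial size, and its data come from a fixed finite set of rationals.

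A fixed body having these rationals, and the coefficients of the forms $\pm\Phi(g)$ for $g\in\Gamma$, as marks is obtained by joining sensors to the three anchors. Apply Proposition 2 with this body, listing $-1$, $-i$ and the forms $\pm\Phi(g)$ of the last block. The resulting network gives the required body, and its squared edge lengths lie in a fixed finite set of rationals.

Finally, every position in the construction is obtained from $\operatorname{Re}u^*$ and $\operatorname{Im}u^*$ by rational operations. □

## 6 Semidefinite feasibility as a fixed point problem

Fix an instance (3) with matrices of order $r-1$, and pad the $A_j$ with a zero row and column. Choose a tiny $\rho$ such that (3), if feasible, has a solution of trace at most $1/\rho$. Put $B_j=A_j-\rho b_jI$, and define a convex function and its gradient by

$$\varphi(X)=\frac\sigma2\sum_j(B_j\bullet X)^2+\frac12\Big(\operatorname{Tr}X-\frac12\Big)^2,\qquad G=\sigma\sum_j(B_j\bullet X)B_j+\Big(\operatorname{Tr}X-\frac12\Big)I .$$

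We will take $X=LL^{\mathrm T}$ with $L$ lower triangular. The tiny number $\sigma$ is chosen so that each entry of $\sigma\sum_j(B_j\bullet X)B_jL$ has $|\cdot|_1\le1/4$ as a polynomial in the entries of $L$.

A solution $Y$ of trace at most $1/\rho$ gives the positive semidefinite zero $\frac12\mathrm{diag}(\rho Y,1-\rho\operatorname{Tr}Y)$ of $\varphi$. Conversely, the leading block of any such zero, multiplied by $2/\rho$, solves (3). Since $\varphi$ has compact sublevel sets in the semidefinite cone, we can choose a tiny $\theta$ such that

$$\text{if (3) is infeasible, then }\varphi(X)\ge20\theta\text{ for all }X\succeq0. \tag{13}$$

Choose a tiny $\mu\le\min\{1/8,\ \theta/(40r)\}$.

Let $x=(x_{jk})_{j\ge k}$ range over the unit cube, and write $a$ for an index pair. Put $L_{jj}=x_{jj}$, and $L_{jk}=2x_{jk}-1$ for $j>k$. The central path equations in these coordinates are $F=0$, where

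$$F_{jk}=(GL)_{jk}\quad(j>k),\qquad F_{jj}=L_{jj}(GL)_{jj}-\mu .$$

Let $T(x)=x-\tau F(x)$ and $\kappa=\tau\mu$. Let $\mathcal K$ denote the sums of terms of bounded degree, each of which is the square of a real polynomial times a product of factors $x_a$ and $1-x_a$.

**Proposition 4** *One can choose a tiny $\tau$ such that $T_a-\kappa$ and $1-\kappa-T_a$ belong to $\mathcal K$ for all $a$. The map $T$ then has exactly one fixed point $\hat x$ in the cube. If (3) is feasible, then $\varphi\le\theta/40$ at $\hat x$.*

*Proof* We have $1\pm L_{jk}\in\mathcal K$ and $2(1\pm fg)=(1+f)(1\pm g)+(1-f)(1\mp g)$. Hence $|p|_1\pm p\in\mathcal K$ for every polynomial $p$ of bounded degree in the entries of $L$.

Let $F_a^0$ and $F_a^1$ be the restrictions of $F_a$ to $x_a=0$ and $x_a=1$. Let $s$ be the sum of the squares of the entries of $L$ other than $L_a$, and let $p$ stand for any polynomial with $|p|_1\le1/4$. For an off-diagonal index, both $F_a^1$ and $-F_a^0$ have the form $s+\frac12+p$. For a diagonal index, $F_a^1=s+\frac12+p-\mu$ and $-F_a^0=\mu$. In every case $F_a^1-\mu$ and $-F_a^0-\mu$ lie in $\mathcal K$.

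Write $F_a=F_a^0+x_aR=F_a^1+(1-x_a)R'$, and take $\tau$ so small that $\tau|R|_1\le1$ and $\tau|R'|_1\le1$ for all $a$. The first claim follows from

$$T_a-\kappa=x_a(1-\tau R)+\tau(-F_a^0-\mu),\qquad1-\kappa-T_a=(1-x_a)(1+\tau R')+\tau(F_a^1-\mu).$$

So $T$ maps the cube into itself, and it has a fixed point by Brouwer's theorem.

Put $E=GX-\mu I$. For $j\ge k$, the $(j,k)$ entry of $L^{\mathrm T}GL$ is $\sum_{l\ge j}L_{lj}(GL)_{lk}$. Hence all entries of the symmetric matrix $L^{\mathrm T}GL-\mu I$ are combinations of the $F_a$ with polynomial coefficients of bounded degree. The same holds for

$$L^{\mathrm T}E=(L^{\mathrm T}GL-\mu I)L^{\mathrm T}. \tag{14}$$

At a fixed point, $F_{jj}=0$ forces $L_{jj}>0$. So $E=0$, that is, $G=\mu X^{-1}$. Thus $X$ is the unique minimizer of $\varphi-\mu\log\det$, and $L$ is its Cholesky factor. Finally, if $X'\succeq0$ is a zero of $\varphi$, convexity gives $\varphi(X)\le G\bullet(X-X')\le r\mu$. □

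We need this uniqueness in a quantitative, infinitesimal form. Fix a large absolute constant $D_1$. A *cube variation* at $x^*$ is a linear functional $\lambda$ on the real polynomials of degree at most $2D_1$ such that $\lambda(1)=0$ and

$$\lambda(g^2)\ge0,\qquad\lambda(x_ag^2)\ge0,\qquad\lambda((1-x_a^2)g^2)\ge0$$

whenever $g(x^*)=0$ and the degrees permit. Define $\|\cdot\|$ and $N$ as before. Rules (4) and (5) remain valid, since $\|x_ag^\circ\|\le\|g\|$.

**Proposition 5** *One can choose a tiny $\eta_0$ such that the following hold at every point $x^*$ of the cube with $\max_a|T_a(x^*)-x_a^*|\le\eta_0$.*

1. *If (3) is feasible, then $\varphi^*\le\theta/20$.*
2. *Every cube variation at $x^*$ satisfies $\max_aN(T_a-x_a)\ge\eta_0\max_aN(x_a)$.*

*Proof* By Lemma 1 it suffices to prove this for all sufficiently small $\eta_0$. As $\eta_0\to0$, the admissible points tend to $\hat x$, which gives the first statement.

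Suppose that the second fails along a sequence $\eta_0\to0$. Normalize the offending functionals so that their largest absolute value on a monomial is one, and pass to a limit. We obtain a nonzero cube variation at $x^*=\hat x$ for which all the $F_a$ are null. We show that all the $x_a$ are null, which is a contradiction.

Write $f\equiv g$ if $f-g$ is null and vanishes at $x^*$. By (4) and (5), this relation survives addition and multiplication by polynomials of bounded degree. By (14), $L^{\mathrm T}E\equiv0$. The identity

$$\mu E_{jk}=(GL)_{jj}\Big((L^{\mathrm T}E)_{jk}-\sum_{l>j}L_{lj}E_{lk}\Big)-F_{jj}E_{jk}$$

gives $E\equiv0$ by downward induction on $j$. Thus $GX\equiv XG\equiv\mu I$, and $G^*X^*=\mu I$. Expanding, we find

$$\operatorname{Tr}(L^{\mathrm T}G^\circ X^*G^\circ L)\equiv\mu\,(G\bullet X^*+G^*\bullet X-2r\mu)\equiv-\mu\,X^\circ\bullet G^\circ .$$

The left side is a sum of squares of polynomials vanishing at $x^*$. So is $X^\circ\bullet G^\circ=\sigma\sum_j(B_j\bullet X^\circ)^2+(\operatorname{Tr}X^\circ)^2$. Hence $\lambda$ annihilates both. Since $X^*\succ0$, the entries of $G^\circ L$ have seminorm zero. By $G^*X^\circ=E-(G^\circ L)L^{\mathrm T}$, so do the entries of $X$.

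Now $\lambda(E)=0$ and (4) give $\lambda(G)+\mu X^{*-1}\lambda(X)X^{*-1}=0$. Take the inner product with $\lambda(X)$. Since $\lambda(G)\bullet\lambda(X)\ge0$, we get $\lambda(X)=0$. So $X\equiv X^*$.

Finally, we treat the columns of $L$ in order. If the columns before the $k$th are null, then so are $L_{kk}^2$ and $L_{jk}L_{kk}$ for $j>k$. With $y=L_{kk}^\circ$,

$$0=\lambda\big(y\,(L_{kk}^2)^\circ\big)=\lambda(x_{kk}y^2)+L_{kk}^*\|y\|^2 .$$

Both terms are nonnegative and $L_{kk}^*>0$, so $\|y\|=0$. Then $0=\lambda(L_{kk}^2)=2L_{kk}^*\lambda(y)$, so $L_{kk}$ is null. Since $L_{jk}L_{kk}^*\equiv L_{jk}L_{kk}$, the whole column is null. □

## 7 The complexity of localization

We want to put $x_a=(1+\operatorname{Im}u_a)/2$ with $u_a\in\mathbb T$. Then $x_a=|u_a+i|^2/4$ and $1-x_a=|u_a-i|^2/4$, so the members of $\mathcal K$ become sums of Hermitian squares. However, this substitution is two-to-one, and choosing a preimage requires a square root. We compute an approximate square root by a circuit, and certify its accuracy by equations of bounded degree.

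**Proposition 6** *For a sufficiently large absolute constant $D$, one can construct from (3), in polynomial time, a firm system of order $D$ whose coefficients are Gaussian integers of polynomial magnitude. A designated variable has true value within $1/10$ of $-i$ if (3) is feasible, and within $1/10$ of $i$ otherwise.*

*Proof* **Step 1: the circuit.** Choose a polynomially bounded $k$ with $b_0:=4^{3^k}\ge4/\kappa$. An integer $l>k$ will be chosen in Step 3. Let

$$H(z)=z\Big(\frac{z+3}{3z+1}\Big)^2=1+\frac{(z-1)^3}{(3z+1)^2},$$

the map that underlies Halley's iteration for square roots. For $T\in[\kappa,1-\kappa]$, define

$$z_0=\frac T{1-T},\qquad z_{j+1}=z_j^{1/3}\quad(j<k),\qquad z_{j+1}=H(z_j)\quad(k\le j\le l),$$

$$t=\prod_{j<k}z_{j+1}\prod_{k\le j\le l}\frac{3z_j+1}{z_j+3},\qquad\psi(T)=\frac{t^2}{1+t^2}.$$

Then $t^2=z_0/z_{l+1}$.

Let $b_j$ follow the same recursion as $z_j$, starting from $b_0$. Both maps are increasing on the positive reals and commute with $z\mapsto1/z$. Hence $z_j\in[1/b_j,b_j]$. For $j\ge k$ we have $b_j=n_j^2$, where $n_k=2$ and $n_{j+1}=n_j(n_j^2+3)/(3n_j^2+1)$. This recursion cubes $(n_j-1)/(n_j+1)$. So $1<b_j\le4$ for $j\ge k$, and

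$$\eta:=|[b_l]-1|\le C\,3^{-3^{l-k}}. \tag{15}$$

By Brouwer's theorem, the map $x\mapsto(\psi(T_a(x)))_a$ has a fixed point $x^*$ in the cube. For each $a$, adjoin the above circuit with input $T=T_a(x)$. Here $x_a$ stands for $(1+\operatorname{Im}u_a)/2$, and $u_a$ is the variable that codes the output $t$ of the $a$th circuit. True values are obtained by running the circuits at $x^*$. This is consistent, because $(1+\operatorname{Im}[t])/2=\psi(T)$. Also adjoin a gate for $\varphi/\theta$. Its code is the designated variable.

**Step 2: a certificate of accuracy.** Fix $a$ and drop it from the notation. With $\omega=\sqrt{-3}$, direct expansion gives, for real $z,b,n$,

$$z^3-b^3=(z-b)\,\Big|z+\frac{1+\omega}2\,b\Big|^2,\qquad H(z)-H(n^2)=(z-n^2)\left|\frac{z(1+\omega n)^2-(n+\omega)^2}{(3z+1)(3n^2+1)}\right|^2 .$$

The squared factors are nonzero when $z,b,n>0$ and $n\ne1$. Put

$$q=T(1-T)-\frac{b_0}{(1+b_0)^2}=\Big(\frac{\sqrt{b_0}\,(1-T)}{1+b_0}\Big)^2(b_0-z_0)(z_0-1/b_0).$$

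Apply the two identities along the recursion, at both endpoints $b_j$ and $1/b_j$. At the true point this gives

$$(b_l-z_l)(z_l-1/b_l)=q^*(p_1^2+3p_2^2),\qquad(p_1,p_2)\ne(0,0). \tag{16}$$

The real numbers $p_1,p_2$ are computed from $T$ and the $z_j$ by a rational circuit of size $O(l)$, which multiplies and divides numbers of the form $p_1+\omega p_2$. Adjoin this circuit, together with a gate for $v=[p_1/p_2]$.

Let $w$ be the variable that codes $z_l$, and put

$$f=\tfrac12(b_l+1/b_l)\operatorname{Re}w-1,\qquad\tilde q=q\,(2-\operatorname{Im}v).$$

The polynomial $f$ is a positive multiple of $\eta^2-|w-1|^2$. By (7) and (16), $f^*=\tilde q^*(p_1^2+p_2^2)/(1+z_l^2)$. The four polynomials

$$J=\tfrac14f\tilde q\,(1\pm\operatorname{Im}v)(1\pm\operatorname{Im}w)$$

add up to $f\tilde q$. Their true values are the squares of the four numbers

$$\chi=\frac{\tilde q^*p_jz_l^{\,e}}{1+z_l^2}\qquad(j\in\{1,2\},\ e\in\{0,1\}).$$

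Adjoin circuits for these numbers. For each $J$ and its number $\chi$, impose

$$J=\big(\tfrac12(1+J)\operatorname{Re}[\chi]\big)^2,$$

which holds at the true point. Modulo these equations of bounded degree, $f\tilde q$ is a sum of Hermitian squares.

Next, $T(1-T)-\kappa(1-\kappa)=(T-\kappa)(1-\kappa-T)$. By Proposition 4 and $b_0\ge4/\kappa$, the polynomial $q-\kappa/2$ is therefore a sum of Hermitian squares of bounded degree. So are $\tilde q-\kappa/2$ and $\tilde q^2-\kappa^2/4$, and so is $f\tilde q^2$ modulo the imposed equations. Put $y=w-1$. For every variation annihilating the system, and every $g$ of bounded degree, it follows that

$$\frac\kappa2\,\|yg^\circ\|\le\|\tilde q\,yg^\circ\|\le\eta\,\|\tilde q\,g^\circ\|\le\eta\,|\tilde q|_1\|g\|. \tag{17}$$

Also $|y^*|\le\eta$, since $f^*\ge0$.

We impose one more equation. Let $w'$ code $z_{l+1}$. As a function of $w$, the quantity $w'-1$ is a fixed rational function over $\mathbb Q(i)$ with a triple zero at $w=1$. So at the true point $(w'-1)(1-yR_1)=y^3R_2$, for fixed polynomials $R_1(w)$ and $R_2(w)$. Multiplying by $1+yR_1+y^2R_1^2$ expresses $w'-1$ as $y^3$ times a fixed polynomial in $w,w'$.

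At the true point we also have $z_{l+1}=A/B$, where $A=T(1-x)$ and $B=x(1-T)$. Hence $(w'-1)(A+iB)=(i-1)(T-x)$. Thus there is a fixed polynomial $S$ over $\mathbb Q(i)$ such that

$$T-x=y^3S(w,w',x,T) \tag{18}$$

at the true point. Impose (18). This completes the system.

**Step 3: firmness.** Let $\lambda$ be a variation annihilating the system, and put $\nu=\max_aN(x_a)$. Apply Lemma 4 successively to the codes of $z_0,\dots,z_{l+1}$.

- For $z_0$ we can take $\gamma=1/\sqrt2$.
- For the cube roots, the best $\gamma$ is a positive continuous function of the input, which lies in $[1/b_0,b_0]$. By Lemma 1 it is bounded below by a tiny number.
- For the gates $H$, the input lies in $[1/4,4]$, so $\gamma$ is an absolute constant.

Using (6) and (17), we obtain

$$N(y)\le\Lambda\nu,\qquad N(S)\le\Lambda\nu,\qquad|S|_1\le\Lambda,\qquad\|yg^\circ\|\le\Lambda\eta\|g\|,$$

with $\Lambda=\Lambda_0C^{l-k}$. Here $1/\Lambda_0$ is a tiny number that depends neither on $l$ nor on $x^*$.

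The last inequality and (5) give $\|yg\|\le\Lambda\eta\|g\|+|g^*|\,\|y\|$. Take $g=yS$ and then $g=y^2S$, and recall that $|y^*|\le\eta$. This shows that $\|y^2S\|$ and $\|y^3S\|$ are at most $\Lambda^C\eta\sqrt\nu$. Each of the three terms in the expansion (4) of $\lambda(y\cdot y^2S)$ is then at most $\Lambda^C\eta\nu$ in modulus. By (18),

$$N(T_a-x_a)\le\Lambda^C\eta\,\nu,\qquad|T_a(x^*)-x_a^*|\le\Lambda^C\eta .$$

The factor $\Lambda^C$ grows exponentially in $l-k$, while $\eta$ decays doubly exponentially by (15). So a polynomially bounded $l$ gives $\Lambda^C\eta\le\eta_0/2$. Fix such an $l$.

The restriction of $\lambda$ to polynomials in the $x_a$ is a cube variation. Proposition 5 gives $\eta_0\nu\le\eta_0\nu/2$, so $\nu=0$. Every variable, including each $u_a$, codes a gate of a circuit whose inputs are the $x_a$. Hence every variable is null, and $\lambda=0$.

**Step 4: size and output.** There are polynomially many equations. Each has bounded degree and involves a bounded number of circuit constants. After these constants are eliminated as in Sect. 4, and absolute denominators are cleared, the coefficients are Gaussian integers of polynomial magnitude.

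By Proposition 5 and (13), the number $z=\varphi^*/\theta$ lies in $[0,1/20]$ if (3) is feasible, and is at least $20$ otherwise. It remains to note that $|[z]+i|\le2z$ and $|[z]-i|\le2/z$. □

Combining Proposition 6, Theorem 1 and Proposition 1 gives our main result.

**Theorem 2** *There is a finite set $\Sigma$ of positive rationals, and a polynomial-time algorithm that maps each instance of SDF to a planar network with the following properties.*

1. *Its anchors are $(0,0),(1,0),(0,1)$, and its squared distances lie in $\Sigma$.*
2. *It is strongly localizable and infinitesimally rigid.*
3. *A designated sensor lies within $1/10$ of $(0,-1)$ if the instance is feasible, and within $1/10$ of $(0,1)$ otherwise.*

**Theorem 3** *The following tasks are equivalent under polynomial-time Turing reductions.*

1. *Decide SDF.*
2. *Given a uniquely localizable rational network in any dimension, and an integer $b$ in unary, compute all sensor positions to within $2^{-b}$.*
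3. *Given a planar network with properties 1 and 2 of Theorem 2, compute the position of a given sensor to within $1/2$.*

*Proof* Task 3 is a special case of task 2, and task 1 reduces to task 3 by Theorem 2.

In task 2, uniqueness implies that every sensor is connected to an anchor. So its coordinates lie in a known interval whose endpoints have polynomial bit size. Since (2) has only the true solution, adding a linear inequality to (2) and testing feasibility compares a coordinate with any given rational number. Bisection completes the reduction to task 1. □

PosSLP is the problem of deciding whether an integer given by an arithmetic circuit is positive. It reduces to SDF [18], and the comparison of sums of square roots reduces to PosSLP [2]. Simple stochastic games, mean payoff games and parity games also reduce to SDF [7].

**Corollary 1** *A polynomial-time algorithm that locates the sensors of every strongly localizable rational planar network to within $1/2$ would put all of these problems in P.*

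## 8 Further consequences

### 8.1 Coordinate fields

**Theorem 4** *The sensor coordinates of a uniquely localizable rational network generate a number field with exactly one real embedding. Conversely, every such field is generated by the coordinates of a strongly localizable rational planar network.*

*Proof* The only real solution of a rational polynomial system is algebraic. Every real embedding of the field that it generates maps it to a real solution, hence to itself. So there is only one such embedding.

Conversely, let the field be $\mathbb Q(\gamma)$, where $\gamma$ is the only real root of its minimal polynomial. Substitute (7) into this polynomial and clear denominators. The result has exactly one zero on $\mathbb T$, namely $[\gamma]$, and this zero is simple. Impose it, with $D$ large in terms of its degree. The argument of Lemma 4, with $r=0$, shows that the system is firm. Theorem 1 gives a firm network with coordinates in $\mathbb Q(\gamma)$ and a sensor at $[\gamma]$. The coordinates of this sensor generate $\mathbb Q(\gamma)$. □

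A field with one real embedding has odd degree. This is why $\sqrt2$ is never a coordinate of such a network.

### 8.2 Sensitivity to errors

**Theorem 5** *For every $k\ge2$ there is a network with $k^{O(1)}$ sensors, having properties 1 and 2 of Theorem 2, that admits a planar placement in which every edge length is correct to within $2^{-2^k}$ but some sensor is at distance $2$ from its true position.*

*Proof* Adjoin the squaring circuit for $s=2^{-2^{k+1}}$. Impose $2\operatorname{Re}[s]\,(w-1)=0$, with $w^*=1$. This system is firm by Lemma 4, so Theorem 1 applies.

Now change $w$ to $-1$ and keep the other variables. Every polynomial of the system has modulus at most $8s\le2^{-2^k}$ at this point of the torus. Equations (9) and (10), and the modulus constraints, come from identities that hold on the whole torus. So the construction of Proposition 2, carried out at the new point, gives a placement in which only the closing edges for (8) can have wrong lengths. Their errors are at most $8s$, while the sensor for $w$ has moved from $1$ to $-1$. □

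Thus, for networks with $n$ sensors, a bound on the violation of the constraints may need $2^{n^{\Omega(1)}}$ bits of accuracy before it guarantees position error at most one. This holds regardless of the complexity of SDF.

## 9 Conclusion

Unique localizability guarantees that the SDP relaxation has the right solution. We have shown that, in the worst case, it does not make that solution any easier to compute than the answer to a general semidefinite program. Strong localizability, infinitesimal rigidity, small data and dimension two do not change this.

Our networks are highly structured. They are not in general position, distinct sensors may share a position, and the edges are not determined by a radio range. It would be interesting to know whether Theorem 2 survives in general position or for unit disk graphs. In the positive direction, Theorem 5 shows that useful error guarantees must involve a quantitative parameter, such as the conditioning of the dual certificate and of the rigidity matrix. Bounding such parameters on natural classes of networks is the way to turn exactness into efficient localization.
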